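# A decay threshold for mollifier parameters in nonderivative gradient sampling with trust-region steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's nonderivative sampling algorithm for a locally Lipschitz function $f$ on $\mathbb R^n$ uses Gupal's gradient estimates with mollifier parameters $\alpha_k\downarrow0$. We ask how fast $\alpha_k$ has to decrease. Let $n\ge3$, fix the other parameters, and let the trial steps be at most a constant times the sampling radius. Then, contrary to the original convergence theorem, no sequence chosen in advance works. For each one there is a Lipschitz function, smooth off two hyperplanes, on which the iterates converge with probability 1 to a nonstationary point. Moreover, a single function defeats all nonincreasing rules, adaptive or random, with $\log(1/\alpha_k)=o(k^2/\log^2k)$. This is sharp up to logarithms. We give a decreasing random rule with $\log(1/\alpha_k)=O(k^2\log^2k)$ under which, for every locally Lipschitz $f$, with probability 1 either the $f$-values tend to $-\infty$ or all cluster points are Clarke stationary.

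**Key words.** gradient sampling, derivative-free optimization, Steklov averages, Gupal's estimator, nonconvergence, square function

**AMS subject classifications.** 65K10, 90C26, 90C56

## 1. Introduction

The *gradient sampling* (GS) method of Burke, Lewis and Overton [BLO05, Kiw07] minimizes a nonsmooth function $f$ by collecting gradients at random points within distance $\epsilon_k$ of the iterate $x^k$. If their convex hull nearly contains zero, the radius $\epsilon_k$ is reduced. Otherwise the hull supplies a search direction.

Kiwiel's *nonderivative sampling* (NS) algorithm [Kiw09] replaces each gradient by Gupal's estimate [Gup77], a randomized difference quotient of width $\alpha_k$. For locally Lipschitz $f$ that is $C^1$ on an open dense set, [Kiw09, Theorem 3.8] asserts that every sequence $\alpha_k\downarrow0$ gives the following property.

**(C)** With probability 1, either $f(x^k)\to-\infty$, or $\epsilon_k\to0$ and all cluster points of $\{x^k\}$ are Clarke stationary.

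It is curious that no rate is required. Gupal's estimate is unbiased for the gradient of an average of $f$, but a single estimate may lie far from every subgradient, and one such outlier can pull the convex hull over the origin. How fast must $\alpha_k$ decrease for outliers to be harmless?

We answer this for $n\ge3$ and trial steps of size $O(\epsilon_k)$. Such steps include the trust-region choice of [Kiw09, §4.2] and the minimal choice of [Kiw09, Remark 4.3]. With the other parameters fixed arbitrarily, we obtain the following.

- Slow rules, such as $\alpha_k=k^{-1/2}$, fail on a maximum of two linear functions (Theorem 3.3).
- Every deterministic sequence $\alpha_k\downarrow0$, however fast, fails on some Lipschitz function. One function defeats all nonincreasing rules with $\log(1/\alpha_k)=o(k^2/\log^2k)$, including those that tie $\alpha_k$ to a power of $\epsilon_k$ (Corollary 3.8).
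- Drawing $\alpha_k$ at random from about $k\log^2k$ new dyadic scales at iteration $k$ gives (C) for *all* locally Lipschitz functions, with no extra evaluations (Theorem 4.4). This part needs no restriction on $n$ or on the steps.

The failures occur with probability 1 from every starting point. Thus [Kiw09, Theorem 3.8] is false as stated. The gap is in its Lemma 3.7, which treats a subsequence with small least-norm elements as independent of the samples. That subsequence is selected by the samples, and it may consist entirely of iterations with outliers. We do not settle the case $n=2$, or that of unit initial steps, for deterministic $\alpha_k$.

This difficulty differs from the one recorded in [BCL+20], namely that the GS proofs need the set of smoothness to have full measure. Our examples satisfy that assumption. Later derivative-free relatives of GS [HaN13, LMW16] model the smooth pieces of a structured objective, and [BCZ26] obtains approximate stationarity for GS under bounded errors. The closest negative result we know is that of Huang and Zhang [HuZ26], who show that probabilistic direct search with too few directions fails with positive probability because its step sizes become summable. We also force summability, but we must do so when the differences are arbitrarily fine compared with the sampling radius. Our positive result combines the arguments of [BLO05, Kiw07, Kiw09] with a square function estimate of a classical kind [Ste70, Dor85].

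Section 2 recalls the algorithm. Section 3 contains the negative results, and section 4 gives two modifications that restore convergence.

## 2. The NS algorithm

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\bar\partial f$ [Cla83]. A point $x$ is *stationary* if $0\in\bar\partial f(x)$. Write $B(x,\epsilon)$ for the closed Euclidean ball and $\bar\partial_\epsilon f(x):=\operatorname{co}\bar\partial f(B(x,\epsilon))$.

Let $\mathbb B_\infty:=[-\frac12,\frac12]^n$ and $Z:=(\mathbb B_\infty)^n$. The *Steklov average* of $f$ is $f_\alpha(y):=\int_{\mathbb B_\infty}f(y+\alpha\zeta)\,d\zeta$. For $z=(\zeta^1,\dots,\zeta^n)\in Z$, let $\zeta^{i\pm}$ be $\zeta^i$ with its $i$th entry replaced by $\pm\frac12$. Gupal's estimate $\gamma(y,\alpha,z)$ has the components

$$\gamma_i(y,\alpha,z):=\bigl[f(y+\alpha\zeta^{i+})-f(y+\alpha\zeta^{i-})\bigr]/\alpha. \tag{2.1}$$

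We call the $2n$ points in (2.1) the *stencil*, and write $\gamma[\varphi]$ when $f$ is replaced by another function $\varphi$. Here is the algorithm of [Kiw09], with its stopping tolerances set to zero.

**Algorithm 2.1.** The parameters are $\beta,\kappa,\underline t,\mu,\theta\in(0,1)$, $\epsilon_1,\nu_1>0$ and $m\ge n+1$. Given $x^1$, do the following for $k=1,2,\dots$.

*Step 1* (sampling). Choose $\alpha_k\in(0,1]$. Then draw $y^{kl}\in B(x^k,\epsilon_k)$ and $z^{kl}\in Z$, $l=1,\dots,m$, uniformly and independently. Put $\gamma^{kl}:=\gamma(y^{kl},\alpha_k,z^{kl})$.

*Step 2* (direction finding). Let $g^k$ be the least-norm element of $G_k:=\operatorname{co}\{\gamma^{kl}\}_{l=1}^m$.

*Step 3* (radius update). If $|g^k|\le\nu_k$, end the iteration with a *reduction*: $\epsilon_{k+1}:=\mu\epsilon_k$, $\nu_{k+1}:=\theta\nu_k$, $t_k:=0$, $x^{k+1}:=x^k$. Otherwise put $\epsilon_{k+1}:=\epsilon_k$, $\nu_{k+1}:=\nu_k$ and $d^k:=-g^k/|g^k|$.

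*Step 4* (line search). Choose $t^k_{\rm ini}\ge t^k_{\min}:=\min\{\underline t,\kappa\epsilon_k/3\}$. Let $t_k$ be the largest $t\in\{t^k_{\rm ini},\kappa t^k_{\rm ini},\dots\}$ such that $t\ge t^k_{\min}$ and

$$f(x^k+td^k)\le f(x^k)-\beta t|g^k|, \tag{2.2}$$

with $t_k:=0$ if there is none. Put $x^{k+1}:=x^k+t_kd^k$.

The choices of $\alpha_k$ and $t^k_{\rm ini}$ may depend on the past and may be random. Let $\mathcal F_k$ be the history up to and including the choice of $\alpha_k$, and let $\mathsf P_k$ and $\mathsf E_k$ denote conditioning on it. Let $\pi_k$ be the conditional probability of a reduction at iteration $k$.

With $\tau:=\min\{\underline t/\epsilon_1,\kappa/3\}$, the smallest trial step in Step 4 lies in $[\tau\epsilon_k,\epsilon_k/3]$. Hence, when Step 4 is reached,

$$\text{if (2.2) holds for all }t\in[\tau\epsilon_k,\epsilon_k/3],\text{ then }t_k\ge\tau\epsilon_k. \tag{2.3}$$

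We use four known facts. The first three are (2.4) and Lemmas 3.5, 3.4 and 3.1 of [Kiw09], whose proofs require no smoothness of $f$ and are unaffected by the gap. The fourth is the conditional Borel–Cantelli lemma [Fre73].

**Lemma 2.2.**

(i) $\int_Z\gamma(y,\alpha,z)\,dz=\nabla f_\alpha(y)\in\bar\partial_{\sqrt n\alpha}f(y)$.

(ii) *If $f$ is $L$-Lipschitz, $\alpha\le1$ and $\eta>0$, then the set of $z$ with $|\gamma(y,\alpha,z)-\nabla f_\alpha(y)|\le\eta$ has measure at least $c(n,L,\eta)>0$.*

(iii) *If $C\not\ni0$ is nonempty, compact and convex, there is $\eta>0$ such that $\operatorname{dist}(g|C)\le\eta$ and $|g|\le\operatorname{dist}(0|C)+\eta$ imply $\langle v,g\rangle>\beta|g|^2$ for all $v\in C$.*

(iv) *Let $Y_k\ge0$ be uniformly bounded and $\mathcal F_{k+1}$-measurable. Then $\sum_{i\le k}Y_i/\sum_{i\le k}\mathsf E_iY_i\to1$ almost surely on the event $\sum_k\mathsf E_kY_k=\infty$.*

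## 3. Nonconvergence analysis

Throughout this section $n\ge3$, the parameters of Algorithm 2.1 are fixed, and for a fixed $T\ge1$,

$$t^k_{\rm ini}\le T\epsilon_k\quad\text{for all }k. \tag{3.1}$$

We say that the algorithm *stalls* if $\sum_k\epsilon_k<\infty$. Then $\{x^k\}$ converges by (3.1), so stalling with positive probability on a function without stationary points contradicts (C).

Multiplying $f$ and $\nu_1$ by the same positive number does not change the iterates, so we may assume $\nu_1\le\frac12$. The letters $c,C$ denote positive constants that do not depend on $k$ or on the samples. When discussing one iteration, we write $x,x^+,\epsilon,\alpha,g,d$ for $x^k,x^{k+1},\epsilon_k,\alpha_k,g^k,d^k$, and $(y,z)$ for one of its samples.

### 3.1. A drift criterion

Stalling will follow from a potential that decreases on average except when a reduction is fairly likely.

**Lemma 3.1.** *Let $W_k\ge0$ be $\mathcal F_k$-measurable, with $W_1$ bounded and $W_{k+1}-W_k\le C\epsilon_k$. For $c>0$ let*

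$$K:=\{k:\mathsf E_kW_{k+1}>W_k-c\epsilon_k\}.$$

*With probability 1, either the algorithm stalls or $k\pi_k$ is bounded on an infinite subset of $K$.*

*Proof.* Put $V_k:=W_k+\frac c2k\epsilon_k$. Since $\mathsf E_k\epsilon_{k+1}=(1-(1-\mu)\pi_k)\epsilon_k$,

$$\mathsf E_kV_{k+1}-V_k\le\mathsf E_kW_{k+1}-W_k+\tfrac c2\epsilon_k\bigl(1-(1-\mu)k\pi_k\bigr).$$

This is at most $-\frac c2\epsilon_k$ unless $k\in K$ and $k\pi_k\le2(C+c)/(c(1-\mu))$. Let $k'\le\infty$ be the first such exceptional index from $k_0$ on. It is a stopping time, so

$$\tfrac c2\,\mathsf E\sum_{k_0\le k<k'}\epsilon_k\le\mathsf EV_{k_0}<\infty.$$

Hence the algorithm stalls almost surely on $\{k'=\infty\}$. Take the union over $k_0$. $\square$

### 3.2. Steep valleys

Our functions depend only on $x_1,x_2,x_3$, so we may regard the algorithm as running in $\mathbb R^3$. There the density of $y$ is symmetric about $x$ and at most $C\epsilon^{-3}$. For each $\lambda<1$ it is at least $c(\lambda)\epsilon^{-3}$ on $B(x,\lambda\epsilon)$. The six stencil points lie in $B(y,\alpha)$, and $|\gamma[\varphi]|\le2\operatorname{Lip}\varphi$.

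We use the orthonormal basis

$$e_p:=(1,1,-2)/\sqrt6,\qquad e_q:=(1,-1,0)/\sqrt2,\qquad e_r:=(1,1,1)/\sqrt3,$$

and write $v_p,v_q,v_r$ for the corresponding coordinates of a vector $v$. Let $\gamma^0$ be the estimate for the function $v\mapsto|v_r|$. From (2.1),

$$\gamma^0_i=3^{-1/2}\operatorname{clip}\bigl(2\sqrt3\,y_r/\alpha+X_i\bigr),\qquad i=1,2,3. \tag{3.2}$$

Here clip is the projection onto $[-1,1]$, and the variables $X_i:=2\sum_{l\le3,\,l\ne i}\zeta^i_l$ are independent, with density $(2-|s|)/4$ on $[-2,2]$.

**Lemma 3.2.** *There is $M_0=M_0(\beta)$ with the following property. Let $f(v)=M|v_r|+f_0(v)$, where $f_0$ is $L$-Lipschitz, $L\ge1$ and $M\ge M_0L$.*

(i) *Always $|x_r^+|-|x_r|\le Lt_k/M$. If $|x_r|\ge\epsilon/2$, then with probability at least $2^{-10m}$ both $f(x)$ and $|x_r|$ decrease by at least $\beta\tau\epsilon/2$.*

(ii) *If $|x_r|<\epsilon/2$, then $\pi_k\ge c\min\{1,\alpha/\epsilon\}^4$.*

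*Proof.* (i) By (2.2),

$$M(|x^+_r|-|x_r|)\le(L-\beta|g|)t_k, \tag{3.3}$$

which gives the first assertion. Suppose $x_r\ge\epsilon/2$; the other sign is symmetric. With probability at least $(2\cdot8^3)^{-m}$, all samples have $y_r\ge0$ and $X_1,X_2,X_3\ge1$, hence $\gamma^0=e_r$. Then $|g-Me_r|\le2L$, so $|g|\ge M-2L>\nu_k$ and $Md_r\le2L-|g|$. For $t\le\epsilon/3$ and large $M_0$,

$$f(x+td)-f(x)\le t(3L-|g|)\le-\beta t|g|.$$

Now use (2.3), (2.2) and (3.3).

(ii) The event $|y_r|\le\alpha/4$ has probability at least $c\min\{1,\alpha/\epsilon\}$. Given such $y$, (3.2) shows that $\gamma^0$ has a density bounded below on the open cube $(-3^{-1/2},3^{-1/2})^3$. Fix balls $B(v^l,\eta)$, $l=1,\dots,4$, in this cube such that $0\in\operatorname{co}\{\tilde v^l\}_{l=1}^4$ whenever all $|\tilde v^l-v^l|\le2\eta$. If $2L/M\le\eta$ and the first four samples have $\gamma^0$ in the respective balls, then $0\in G_k$. $\square$

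This already disposes of slowly decreasing parameters.

**Theorem 3.3.** *Let $n\ge3$ and assume (3.1). There is a maximum $f$ of two linear functions, without stationary points, such that Algorithm 2.1 stalls with probability 1 for every $x^1$ and every rule with $k\alpha_k/\epsilon_k\to\infty$ almost surely.*

*Proof.* Take $f(v):=M|v_r|-v_p$ with $M$ large, and $W_k:=|x^k_r|$. If $|x_r|\ge\epsilon/2$, Lemma 3.2(i) gives

$$\mathsf E_kW_{k+1}-W_k\le(T/M-2^{-10m}\beta\tau/2)\epsilon\le-c\epsilon.$$

Let $|x_r|<\epsilon/2$. By (3.2), $\gamma^0$ takes each of the values $\pm e_r$ with probability at least $c$. On considering $|y_r|\le\alpha/4$, we see that it takes the value $(1,1,-1)/\sqrt3=(e_r+\sqrt8e_p)/3$ with probability at least $c\min\{1,\alpha/\epsilon\}$. The hull of these three values contains $e_p/M$, so $0\in G_k$ if all three occur. Thus $k\pi_k\ge c\min\{k,k\alpha_k/\epsilon_k\}$ on $K$, and Lemma 3.1 applies. $\square$

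### 3.3. A function that tracks the mollifier

When $\alpha_k\ll\epsilon_k$, the stencil seldom meets the kink. We therefore add oscillations whose wavelength shrinks to zero as $v_q\downarrow0$. Where the wavelength is much larger than $\alpha_k$, the estimates see the slope of the oscillation and send the iterates toward smaller $v_q$. Where it is smaller than $\alpha_k$, they see the mean slope and send them back. The iterates are thus led to the place where the wavelength matches $\alpha_k$, and outliers occur there.

Let $\xi:=\min\{1-\beta,1/T\}/8$. Fix $\delta\le\min\{1/100,\xi\tau/2\}$, small in terms of $n,m,\beta,\tau,T$ as required in Lemma 3.6. Constants in $O(\delta)$ depend only on $n$ and $m$. Put $E(s):=[-s,s]+\frac18\mathbb Z$. The profile of the oscillation is a sawtooth with a tall, thin spike.

**Lemma 3.4.** *There are a 1-periodic $\psi\in C^\infty(\mathbb R)$ and $c>0$ with the following properties.*

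(i) *Outside $E(\delta)$ we have $\psi'=2\xi$ and $|\psi|\le\xi/8$.*

(ii) *Let $\Psi(v):=\psi(v_q)$ and $\rho\in[\delta,1]$. If $y_q$ is uniform modulo 1 and $z$ is independent and uniform, then $\gamma_p[\Psi](y,\rho,z)\ge14$ with probability at least $c$.*

*Proof.* Let $\psi_1$ be smooth, $\frac18$-periodic and equal to $2\xi(s-\frac1{16})$ on $[\delta,\frac18-\delta]$. Let $\psi_0\not\equiv0$ be smooth, 1-periodic and supported in $[-\delta,\delta]+\mathbb Z$. Its only periods are integers. The $p$-coordinate of the estimate for $\psi_0(v_q)$ is

$$F=\frac{D(y_q-\rho\zeta^1_2/\sqrt2)-D(y_q+\rho\zeta^2_1/\sqrt2)}{\sqrt6},\qquad D(s):=\frac{\psi_0(s+\rho/\sqrt8)-\psi_0(s-\rho/\sqrt8)}{\rho}.$$

The function $D$ has mean zero, and $D\not\equiv0$ because $\rho/\sqrt2$ is not a period of $\psi_0$. So $D$ is not locally constant, and $F$ is positive somewhere. Thus $\mathsf E\max\{F,0\}$ is a positive continuous function of $\rho\in[\delta,1]$. As $F$ is bounded, $\mathsf P(F\ge c)\ge c$ uniformly in $\rho$. Take for $\psi$ the sum of $\psi_1$ and a large multiple of $\psi_0$. $\square$

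Fix a *ladder*, that is, a sequence $1\ge b_1>b_2>\cdots$ of integer powers of 2. We say that $\alpha$ has *index* $j$ if $b_j/2<\alpha\le b_j$. Put

$$\sigma_j:=\frac1{\log(j+3)},\qquad w_j:=\sigma_{j-1}-\sigma_j\ge\frac1{(j+3)\log^2(j+3)}.$$

Let $N\ge8$ be a power of 2, to be fixed shortly. Since $b_j\le2^{1-j}$, there is $\Lambda_0\ge1$ with $w_j\Lambda_0\ge4Nb_j$ for all $j\ge1$. Define

$$\Lambda(v):=\Lambda_0+\delta|v_p|,\qquad u_j(v):=v_q-\sigma_j\Lambda(v),$$

$$J(v):=\inf\{j\ge1:u_j(v)>0\},\qquad a(v):=\min\{\delta|v_r|,\,Nb_{J(v)}\},$$

where $b_\infty:=0$. Note that $u_j$ increases with $j$.

A *cell* is a maximal half-open dyadic cube $Q$, in the coordinates $p,q,r$, whose side satisfies $s_Q\le\inf_Qa$. The cells form a locally finite partition of the open set $\{v_q>0,\ v_r\ne0\}$. For $v\in Q$, let $\hat v\in[0,1)^3$ be its position in $Q$, rescaled by $1/s_Q$.

Choose smooth $[0,1]$-valued cutoffs $\chi$ and $\tilde\chi$, compactly supported in $(0,1)^3$ and $(1,1+\delta)$ respectively. We require $\chi=1$ on $[\delta,1-\delta]^3$ and $\tilde\chi=1$ on some interval. Let $L_1:=\|\psi'\|_\infty+1$ and $R:=100(L_1+1)$. Set

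$$h(v):=\frac{s_Q}N\chi(\hat v)\psi(N\hat v_q)\quad\text{on each cell }Q,\qquad h:=0\text{ elsewhere},$$

$$\tilde h(v):=\frac RN\sum_{i\in\mathbb Z}2^{-i}\tilde\chi(2^i|v_r|)\sin(2^iNv_q).$$

The term $h$ steers the iterates and creates outliers. The term $\tilde h$ supplies enough different gradients for a single outlier to bring zero into $G_k$.

Each of $h,\tilde h$ is a sum of smooth terms with disjoint supports and uniformly bounded gradients, so each is Lipschitz. We fix $N$ so large that

$$|h|+|\tilde h|\le\delta|v_r|,\qquad\operatorname{Lip}h\le L_1,\qquad|h(v+te_p)-h(v)|\le|t|/4. \tag{3.4}$$

Moreover $\partial_p\tilde h=0$, $|\partial_q\tilde h|\le R$ and $\|\nabla^2\tilde h(v)\|\le C/|v_r|$. Our function is

$$f(v):=M|v_r|+f_0(v),\qquad f_0(v):=-v_p-\xi v_q+h(v)+\tilde h(v). \tag{3.5}$$

Here $L\ge1$ is a Lipschitz constant of $f_0$, and

$$A:=6\cdot2^{10m}T/(\beta\tau),\qquad M:=L\max\{M_0,\,40,\,A/\delta\}.$$

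The function $f$ is Lipschitz, and it is $C^\infty$ off the hyperplanes $v_q=0$ and $v_r=0$. By (3.4), all its Clarke subgradients have $p$-coordinate at most $-\frac34$. In particular, it has no stationary points.

The potential we use is

$$\Phi_j(v):=|u_j(v)|+\sigma_j\Lambda(v)+A|v_r|=\max\{v_q,\,2\sigma_j\Lambda(v)-v_q\}+A|v_r|.$$

It is nonnegative and nonincreasing in $j$. Since $\sigma_j\Lambda$ is $\delta$-Lipschitz,

$$\Phi_j(x^+)-\Phi_j(x)\le|u_j(x)+x^+_q-x_q|-|u_j(x)|+2\delta t_k+A(|x^+_r|-|x_r|). \tag{3.6}$$

By Lemma 3.2(i) the last term is at most $\delta t_k$. So the right side never exceeds $2T\epsilon$.

### 3.4. Iterations with a fine stencil

In this subsection $f$ is given by (3.5), and

$$|x_r|<\epsilon/2,\qquad\alpha\le\delta_0\epsilon. \tag{3.7}$$

The constant $\delta_0\le\delta^2/(16N)$ is chosen so small that

$$\gamma^0=\operatorname{sign}(y_r)e_r\quad\text{and}\quad|\gamma[\tilde h]-\nabla\tilde h(y)|\le\tfrac14\qquad\text{whenever }|y_r|\ge\delta\epsilon/2. \tag{3.8}$$

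Let

$$B_0:=\{y\in B(x,(1-4\delta)\epsilon):|y_r|\ge\delta\epsilon\}.$$

Call a cell $Q$ *resonant* if it meets $B_0$ and $\delta\le N\alpha/s_Q\le1$. Let $\Omega$ be the union of the resonant cells. A cell containing $y\in B_0$ has side at most $\delta|y_r|\le\frac32\delta\epsilon$. Hence $\Omega\subset B(x,(1-\delta)\epsilon)$, and $|y_r|\ge\delta\epsilon/2$ on $\Omega$.

**Lemma 3.5.** *Under (3.7), $\pi_k\ge c\operatorname{vol}(\Omega)/\epsilon^3$.*

*Proof.* Put $\Pi\gamma:=(\gamma_q/R,\gamma_r/M)\in\mathbb R^2$. For $|y_r|\ge\delta\epsilon/2$, (3.5) and (3.8) give

$$|\gamma_p+1-\gamma_p[h]|\le\tfrac14,\qquad|\gamma_q-\partial_q\tilde h(y)|\le\tfrac R{40},\qquad|\gamma_r-M\operatorname{sign}y_r|\le\tfrac M{20}. \tag{3.9}$$

In particular, $|\Pi\gamma|\le2$.

Let $v$ be one of the points $(0,1)$, $(1,-1)$, $(-1,-1)$. We claim that with probability at least $c$ a sample satisfies

$$|\Pi\gamma-v|\le\tfrac1{10},\qquad-2\le\gamma_p<0. \tag{3.10}$$

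Choose $i$ with $\epsilon/16<2^{-i}\le\epsilon/8$. Consider the points $y$ with $|y_p-x_p|\le\epsilon/8$, $|y_q-x_q|\le\epsilon/8$ and

$$\operatorname{sign}y_r=v_2,\qquad\tilde\chi(2^i|y_r|)=1,\qquad|\cos(2^iNy_q)-v_1|\le\tfrac1{40}.$$

They lie in $B(x,\frac34\epsilon)$. They have volume at least $c\epsilon^3$, because the phase $2^iNy_q$ runs through more than a full period. For such $y$, (3.9) gives the first part of (3.10). By Lemma 2.2(ii) and (3.4), we have $|\gamma_p[h]|\le\frac12$ with probability at least $c$ in $z$. This gives the second part.

Next let $Q$ be resonant, $\rho:=N\alpha/s_Q$, and $\hat y\in[\frac14,\frac34]^3$. Since $\alpha/s_Q\le\frac18$, the stencil lies in the part of $Q$ where $\chi=1$. By scaling,

$$\gamma[h](y,\alpha,z)=\gamma[\Psi](N\hat y,\rho,z),$$

and $N\hat y_q$ ranges over $N/2$ full periods. We apply Lemma 3.4(ii) and (3.9) and sum over the resonant cells. This shows that with probability at least $c\operatorname{vol}(\Omega)/\epsilon^3$ a sample satisfies

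$$\gamma_p\ge12,\qquad|\Pi\gamma|\le2. \tag{3.11}$$

By independence, it remains to show that $0\in G_k$ when $\gamma^1,\gamma^2,\gamma^3$ satisfy (3.10) for the three points $v$ and $\gamma^4$ satisfies (3.11). The triangle $\Pi\operatorname{co}\{\gamma^1,\gamma^2,\gamma^3\}$ contains the disc about zero of radius $5^{-1/2}-\frac1{10}>\frac13$. So for $\lambda\in[0,\frac16]$ there is $\gamma(\lambda)\in\operatorname{co}\{\gamma^1,\gamma^2,\gamma^3\}$, affine in $\lambda$, with $\Pi(\gamma(\lambda)+\lambda\gamma^4)=0$. The $p$-coordinate of $\gamma(\lambda)+\lambda\gamma^4$ is negative at $\lambda=0$ and nonnegative at $\lambda=\frac16$. Hence this vector vanishes for some $\lambda$, and $0\in G_k$. $\square$

The next lemma describes the steering.

**Lemma 3.6.** *Assume (3.7), let $\alpha$ have index $j$, and suppose that $\mathsf P_k(y\in\Omega)\le\delta$.*

(i) $\mathsf E_kf(x^+)\le f(x)-c\epsilon$.

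(ii) *If $|u_j(x)|\ge(1-9\delta)\epsilon$, then $\mathsf E_k\Phi_j(x^+)\le\Phi_j(x)-c\epsilon$.*

(iii) *If $|u_j(x)|<(1-9\delta)\epsilon$, then $\operatorname{vol}(\Omega)\ge c\epsilon^2\min\{\epsilon,w_j(1+|x|)\}$.*

*Proof.* Write $u:=u_j$, and note that $Nb_j<2N\alpha\le\delta^2\epsilon/8$. We first observe that

$$\text{each }y\in B_0\text{ with }u(y)\ge2Nb_j\text{ lies in a cell of side at least }Nb_j. \tag{3.12}$$

Indeed, on the dyadic cube of side $Nb_j$ containing $y$ we have $u>0$ and $\delta|v_r|\ge Nb_j$, hence $a\ge Nb_j$.

Let $\mathcal E$ consist of all $v$ with $|v_r|\in\bigcup_i2^{-i}[1,1+\delta]$, together with the points of cells for which $\hat v\notin[2\delta,1-2\delta]^3$ or $N\hat v_q\in E(2\delta)$. The last two conditions affect a fraction $O(\delta)$ of each cell. The cells meeting $B(x,2\epsilon)$ are disjoint and lie in $B(x,3\epsilon)$. Therefore $\operatorname{vol}(\mathcal E\cap B(x,2\epsilon))=O(\delta)\epsilon^3$.

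Call a sample *clean* if $y\in B_0\setminus\Omega$, $|u(y)|\ge\delta\epsilon$, and neither $y$ nor any stencil point lies in $\mathcal E$. Given $z$, each stencil point is a fixed translate of $y$. So a sample is clean with probability $1-O(\delta)$. We claim that a clean sample satisfies

$$\gamma=M\operatorname{sign}(y_r)e_r-e_p+\gamma',\qquad|\gamma'|\le2\xi,\qquad\gamma'_q\operatorname{sign}u(y)\ge\xi/2. \tag{3.13}$$

Since $\tilde h$ vanishes on the stencil, $\gamma'=-\xi e_q+\gamma[h]$. There are two cases.

- If $u(y)>0$, then by (3.12) $y$ lies in a cell with $N\alpha/s_Q\le1$. This cell is not resonant, so $N\alpha/s_Q<\delta$. Hence $\nabla h=2\xi e_q$ throughout $B(y,\alpha)$, and $\gamma'=\xi e_q$.
- If $u(y)<0$, then at the stencil points $u\le0$, so $J>j$ and $a\le Nb_j/2<N\alpha$. By Lemma 3.4(i), $|h|\le\alpha\xi/8$ there. Hence $|\gamma[h]|\le\sqrt3\,\xi/4<\xi/2$.

This proves (3.13).

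(i) If all samples are clean, then $|g|\ge|g_p|\ge\frac34>\nu_k$ and $|g_q|\le2\xi$, so

$$|x^+_q-x_q|\le\tfrac83\xi T\epsilon\le\epsilon/3. \tag{3.14}$$

Both signs of $y_r$ occur among the samples with probability at least $c_n>0$, where $c_n$ depends only on $n$. Suppose that this happens and that all samples are clean. Averaging two estimates of opposite signs gives $|g|\le1+2\xi\le\frac54$. The least-norm property gives $\langle\gamma^{kl},d\rangle\le-|g|$ for all $l$, and therefore $M|d_r|-d_p\le2\xi-|g|$. For $t\in[\tau\epsilon,\epsilon/3]$ we get from (3.4)

$$f(x+td)-f(x)\le t(M|d_r|-d_p+\xi)+2\delta\epsilon\le t(4\xi-|g|)\le-\beta t|g|.$$

By (2.3), $t_k\ge\tau\epsilon$. The event considered has probability at least $c_n-O(\delta)>0$, which proves (i).

(ii) We have $|u(y)-u(x)-(y_q-x_q)|\le\delta\epsilon$. So $u(y)$ has the sign of $u(x)$ unless $|y_q-x_q|\ge(1-10\delta)\epsilon$. Thus with probability $1-O(\delta)$ all samples are clean and have this sign. On this event (3.13) and (3.14) give

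$$|u(x)+x^+_q-x_q|-|u(x)|=-t_k|d_q|\le0.$$

If moreover both signs of $y_r$ occur, the proof of (i) gives $t_k|d_q|\ge\tau\xi\epsilon/3$. By (3.6),

$$\mathsf E_k\Phi_j(x^+)-\Phi_j(x)\le\bigl(-c_n\tau\xi/3+O(\delta)T\bigr)\epsilon.$$

The coefficient is negative for small $\delta$.

(iii) Let $\ell:=\min\{\delta\epsilon,w_j\Lambda(x)\}$, so that $\ell\ge4Nb_j$. With $\operatorname{sign}0:=1$, consider the points $y$ such that

$$0\le(y_p-x_p)\operatorname{sign}x_p\le\delta\epsilon,\qquad\delta\epsilon\le(y_r-x_r)\operatorname{sign}x_r\le2\delta\epsilon,\qquad\ell/2\le u(y)\le\ell.$$

They have volume $\delta^2\epsilon^2\ell/2$. They lie in $B_0$, since $|y_r|\ge\delta\epsilon$ and $|y-x|\le|u(x)|+5\delta\epsilon$. As $\Lambda(y)\ge\Lambda(x)$, we have $u_{j-1}(y)=u(y)-w_j\Lambda(y)\le0$, so $J(y)=j$. By (3.12) the cell containing $y$ has side exactly $Nb_j$, and so it is resonant.

Finally, $|x_p|\le\Lambda(x)/\delta$, $|x_q|\le\epsilon_1+\Lambda(x)$ and $|x_r|\le\epsilon_1$. Hence $\Lambda(x)\ge c(1+|x|)$. $\square$

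### 3.5. The main results

**Theorem 3.7.** *Let $n\ge3$ and assume (3.1). For every ladder $\{b_j\}$ there is a Lipschitz function $f$ on $\mathbb R^n$, of class $C^\infty$ off two hyperplanes and without stationary points, with the following property. Suppose that almost surely $\{\alpha_k\}$ is nonincreasing, each $\alpha_k$ has an index $j_k$, and*

$$j_k=o(k^2/\log^2k).$$

*Then for every $x^1$, with probability 1 Algorithm 2.1 stalls and $\{x^k\}$ converges to a nonstationary point.*

*Proof.* Take $f$ from (3.5), and put

$$W_k:=\Phi_{j_k}(x^k),\qquad Y_k:=f(x^k)-f(x^{k+1})+\epsilon_k-\epsilon_{k+1}.$$

Since $j_{k+1}\ge j_k$, we have $W_{k+1}\le\Phi_{j_k}(x^{k+1})\le W_k+2T\epsilon_k$. The $Y_k$ are nonnegative and uniformly bounded. Each iteration falls into one of three cases.

1. If $|x_r|\ge\epsilon/2$, then Lemma 3.2(i), (3.6) and the choice of $A$ give $\mathsf E_kW_{k+1}\le W_k-T\epsilon$ and $\mathsf E_kY_k\ge c\epsilon$.
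2. If $|x_r|<\epsilon/2$, and either $\alpha>\delta_0\epsilon$ or $\mathsf P_k(y\in\Omega)>\delta$, then $\pi_k\ge c$ by Lemma 3.2(ii) or Lemma 3.5. Again $\mathsf E_kY_k\ge c\epsilon$.
3. Otherwise Lemmas 3.5 and 3.6 apply.

Thus $\mathsf E_kY_k\ge c\epsilon_k$ for all $k$. Further, if $K$ is defined as in Lemma 3.1 with a small enough constant, then

$$\pi_k\ge c\min\{1,\,w_{j_k}(1+|x^k|)/\epsilon_k\}\qquad\text{for }k\in K. \tag{3.15}$$

On the event $\sum_k\epsilon_k=\infty$, Lemma 2.2(iv) shows that almost surely, for all large $k$,

$$c(k-1)\epsilon_k\le\sum_{i<k}Y_i\le f(x^1)-f(x^k)+\epsilon_1\le C(1+|x^k|).$$

Then (3.15) gives $k\pi_k\ge c\min\{k,k^2w_{j_k}\}$ for large $k\in K$. The right side tends to infinity by the assumption on $j_k$. By Lemma 3.1, this event has probability zero. $\square$

**Corollary 3.8.** *Let $n\ge3$ and assume (3.1).*

(i) *For every deterministic sequence $\alpha_k\downarrow0$ there is a function as in Theorem 3.7 on which Algorithm 2.1 converges with probability 1 to a nonstationary point, from every $x^1$.*

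(ii) *There is one such function that serves for all rules for which, almost surely, $\{\alpha_k\}$ is nonincreasing and $\log(1/\alpha_k)=o(k^2/\log^2k)$.*

*Proof.* For (i), let $\{b_j\}$ list the distinct numbers $2^{\lceil\log_2\alpha_k\rceil}$, so that $j_k\le k$. For (ii), take $b_j:=2^{1-j}$, so that $j_k\le1+\log_2(1/\alpha_k)$. $\square$

*Remark* 3.9. Bounded level sets, as assumed in [Kiw09, Theorem 3.9], do not help. Fix $x^1$ and the rules, and add $\max\{|v|-\varrho,0\}^2$ to $f$. The sum is coercive. With probability tending to 1 as $\varrho\to\infty$, all evaluations of the original run lie in $B(0,\varrho/2)$, and then the run and its nonstationary limit are unchanged.

## 4. Modifications

From now on $f$ is any locally Lipschitz function on $\mathbb R^n$, $n\ge1$, and (3.1) is not required.

### 4.1. A sufficient condition

Here we allow $\gamma^{kl}$ to be any convex combination of vectors $\gamma(y^{kl},\alpha_k,z)$, $z\in Z$. The first lemma adapts [Kiw09, Lemma 3.3], with Rademacher's theorem in place of continuous differentiability.

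**Lemma 4.1.** *Let $\bar x\in\mathbb R^n$ and $\epsilon,\nu>0$. There are $\bar\alpha,c>0$ with the following property. If $\epsilon_k=\epsilon$, $\nu_k=\nu$, $\alpha_k\le\bar\alpha$ and $|x^k-\bar x|<\bar\alpha$, then with conditional probability at least $c$, iteration $k$ is a reduction or decreases $f$ by at least $\beta\tau\epsilon\nu$.*

*Proof.* Let $S$ be the essential range of $\nabla f$ on the interior of $B(\bar x,\epsilon)$, and $C:=\operatorname{co}S$. Both sets are compact. By Carathéodory's theorem, the least-norm element of $C$ lies in the hull of some $v^1,\dots,v^m\in S$. Take $\eta$ from Lemma 2.2(iii) if $0\notin C$, and $\eta:=\nu$ otherwise.

At a point $y$ of differentiability, $\gamma(y,\alpha,z)\to\nabla f(y)$ as $\alpha\downarrow0$, uniformly in $z$. Hence for small $\bar\alpha<\epsilon/3$ each of the sets

$$A_l:=\{y\in B(\bar x,\epsilon-\bar\alpha):|\gamma(y,\alpha,z)-v^l|\le\eta\text{ for all }\alpha\le\bar\alpha,\ z\in Z\}$$

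has positive measure. These sets lie in $B(x^k,\epsilon)$, so with probability at least $c$ we have $y^{kl}\in A_l$ for all $l$. Then $\operatorname{dist}(g^k|C)\le\eta$ and $|g^k|\le\operatorname{dist}(0|C)+\eta$.

If no reduction follows, then $0\notin C$, and so $\langle v,d^k\rangle<-\beta|g^k|$ on $C$. For small $\alpha$ we have $\nabla f_\alpha\in C$ on $B(\bar x,2\epsilon/3)$. Integrating along $d^k$ and letting $\alpha\downarrow0$ gives (2.2) for $t\le\epsilon/3$. Now apply (2.3). $\square$

Define the sampling error

$$\Delta_k:=\max_l|\gamma^{kl}-\nabla f_{\alpha_k}(y^{kl})|.$$

The next lemma follows the scheme of [Kiw07]. Its hypothesis covers all subsequences at once, including those selected by the samples.

**Lemma 4.2.** *Suppose that with probability 1, $\alpha_k\to0$ and $\Delta_k\to0$ along every subsequence on which $x^k$ is bounded. Then* (C) *holds.*

*Proof.* We work on the event $\inf_kf(x^k)>-\infty$, where $\sum_kt_k|g^k|<\infty$ by (2.2).

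For each of the countably many possible pairs $(\epsilon_k,\nu_k)$, cover $\mathbb R^n$ by countably many of the open balls from Lemma 4.1. If there are only finitely many reductions, then $\sum_kt_k<\infty$, so $x^k$ converges. The hypotheses of Lemma 4.1 then hold for one of these balls and all large $k$. By Lemma 2.2(iv), applied to each pair and ball, $f$ almost surely decreases by a fixed amount infinitely often, which is impossible. Hence $\epsilon_k,\nu_k\to0$ almost surely.

Suppose that a cluster point $\bar x$ is not stationary. By upper semicontinuity of $\bar\partial f$, there is $\eta>0$ with $\operatorname{dist}(0|\bar\partial_{2\eta}f(\bar x))\ge2\eta$. For large $k$ with $x^k\in B(\bar x,\eta)$, Lemma 2.2(i) gives

$$|g^k|\ge2\eta-\Delta_k\ge\eta>\nu_k.$$

So the steps taken from this ball have finite total length. As $\bar x$ is a cluster point, the iterates eventually stay in the ball. Then the reductions cease, a contradiction. $\square$

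### 4.2. Random mollifier parameters

A Lipschitz function can mislead the estimator at any prescribed scale, but on average over a ball it can do so only at a bounded number of dyadic scales. This is the principle behind Littlewood–Paley theory and Dorronsoro's theorem [Ste70, Dor85]. We need the following version.

**Lemma 4.3.** *Let $\lambda:=1+\sqrt n$, and let $f$ be $L$-Lipschitz on $B(x,2\lambda\epsilon)$. Then for every $z\in Z$,*

$$\sum_{i:\,2^{-i}\le\epsilon}\ \int_{B(x,\epsilon)}|\gamma(y,2^{-i},z)-\nabla f_{2^{-i}}(y)|^2\,dy\le C_nL^2\epsilon^n.$$

*Proof.* Multiplying by a radial cutoff, we get a $3L$-Lipschitz function $\varphi$ that equals $f-f(x)$ on $B(x,\lambda\epsilon)$ and vanishes outside $B(x,2\lambda\epsilon)$. Replacing $f$ by $\varphi$ does not change the left side.

By (2.1) and Lemma 2.2(i), the Fourier transform of $\gamma_l[\varphi](\cdot,\alpha,z)-\partial_l\varphi_\alpha$ is $\hat\varphi(\omega)$ times

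$$\frac{2\mathrm i}\alpha\sin\frac{\alpha\omega_l}2\,\Bigl(e^{\mathrm i\alpha\sum_{j\ne l}\zeta^l_j\omega_j}-\int_{\mathbb B_\infty}e^{\mathrm i\alpha\sum_{j\ne l}\zeta_j\omega_j}\,d\zeta\Bigr).$$

The modulus of this factor is at most

$$\min\{|\omega|,2/\alpha\}\cdot\min\{\sqrt n\,\alpha|\omega|,2\}\le|\omega|\min\{\sqrt n\,\alpha|\omega|,\,4/(\alpha|\omega|)\}.$$

The sum of the squares of these bounds over all $\alpha=2^{-i}$ is at most $C_n|\omega|^2$. By Plancherel's theorem, the left side is at most a constant times $\int|\nabla\varphi|^2$, and this integral is at most $C_nL^2\epsilon^n$. $\square$

**Theorem 4.4.** *Let $N_k$ be positive integers with $\sum_k1/N_k<\infty$, and put $I_k:=N_1+\dots+N_{k-1}$. At Step 1 let $\alpha_k:=2^{-i_k}$, where $i_k$ is drawn uniformly from $\{I_k+1,\dots,I_{k+1}\}$, independently of the past. Then* (C) *holds for every locally Lipschitz $f$. The same is true for central differences, that is, with all $z^{kl}:=0$.*

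*Proof.* Since $N_k\to\infty$, we have $I_k/k\to\infty$. So for large $k$, all candidates for $\alpha_k$ are at most $\epsilon_1\mu^{k-1}\le\epsilon_k$. Fix an integer $\varrho$, and condition on the history before $i_k$ is drawn. Lemma 4.3 gives, for large $k$,

$$\mathsf E\bigl[\Delta_k^2\,\mathbf 1\{|x^k|\le\varrho\}\bigr]\le C(\varrho)/N_k.$$

Hence $\sum_k\Delta_k^2\mathbf 1\{|x^k|\le\varrho\}<\infty$ almost surely for all $\varrho$, and Lemma 4.2 applies. $\square$

*Remark* 4.5. The choice $N_k:=\lceil k\log^2(k+1)\rceil$ gives a decreasing rule with $\log(1/\alpha_k)=O(k^2\log^2k)$. For $n\ge3$ and under (3.1), Corollary 3.8(ii) shows that no nonincreasing rule with $\log(1/\alpha_k)=o(k^2/\log^2k)$ has the same guarantee. In particular, the rule of Theorem 4.4 fails there if $N_k=o(k/\log^2k)$. The two bounds differ by a factor $\log^4k$.

### 4.3. Growing Monte Carlo samples

Parameters as small as $e^{-k^2}$ cannot be used in fixed-precision arithmetic, so in practice it is the estimator that should be changed. Averages over boundedly many offsets $z$ are considered in [Kiw09, §4.4]. Letting their number grow slowly removes all rate conditions on $\alpha_k$.

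**Theorem 4.6.** *Let $\alpha_k\to0$ almost surely. Let each $\gamma^{kl}$ be the mean of $\gamma(y^{kl},\alpha_k,z)$ over $s_k$ independent uniform draws of $z$, where the integers $s_k$ satisfy $s_k/\log k\to\infty$. Then* (C) *holds for every locally Lipschitz $f$.*

*Proof.* If $|x^k|\le\varrho$, all the difference quotients are bounded by a constant $L=L(\varrho)$. By Lemma 2.2(i) and Hoeffding's inequality,

$$\mathsf P(\Delta_k>\eta,\ |x^k|\le\varrho)\le2mn\exp\bigl(-s_k\eta^2/(2nL^2)\bigr).$$

This is summable for all $\eta,\varrho>0$. The Borel–Cantelli lemma and Lemma 4.2 complete the proof. $\square$
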